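# Arbitrary Policy Response and Hardness of Equilibria in the Rumor Propagation Graphon Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SKIR graphon game of Liu and Dayanıklı beyond their short-time condition. The graphon is piecewise constant, and rates and initial states may depend on the group. The two forgetting rates of each group are equal, and there is no terminal cost. The policy is constant, with $\lambda_{\mathbf K}>1/2$ and $0\le\lambda_{\mathbf I}\le1$. In this class, every continuous $[0,1]$-valued function on a compact set of policies is, up to any prescribed error, the reach of the rumor in all equilibria of a single game. For each fixed policy, finding an $\epsilon$-Nash equilibrium is PPAD-hard for some constant $\epsilon>0$. It is NP-hard to tell whether the rumor reaches almost everybody in some equilibrium or almost nobody in every equilibrium. Under the exponential time hypothesis, this takes time exponential in the product of the horizon and the largest meeting intensity.

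## I. Introduction

Rumors have been modeled as epidemics since the work of Daley and Kendall [1]. The SKIR model [2] lets a rumor compete with its correction. Using graphon games [3], [4], Liu and Dayanıklı [5] made its agents strategic: each agent chooses how much to communicate, while a regulator rewards the truth and penalizes the rumor. They prove that an equilibrium exists when $\bar\beta T$, the largest meeting intensity times the horizon, is small. They also compute equilibria for piecewise constant graphons by a fixed point iteration and compare three policies. Their later work on a variant with optimizing regulators [6] also has a short-time condition.

One would like to add to these results an algorithm that is efficient on every horizon, and a theorem saying which policies reduce the rumor. We give lower bounds and examples that limit both goals.

The closest hardness result we know is due to Yardim, Goldman and He [7], who prove PPAD-completeness for discrete-time mean field games. Their reductions design the rewards and use a growing state space. Hardness is also known for static network games, including threshold games on directed graphs [8], [9] and Cournot networks [10]. Theorems stating that equilibrium theory permits almost any outcome go back to excess demand functions [11] and normal form games [12], where preferences or payoffs are chosen freely. The game of [5] leaves much less freedom. It has four states, one cost function shared by all agents, bilinear transition rates, and a symmetric nonnegative network. We know of no earlier result of either kind for a fixed epidemic or rumor graphon game.

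We prove three results for the class described in the abstract, which contains the three policies of [5]. First, approximate equilibria are PPAD-hard to find at a constant accuracy per group (Theorem III.4). Second, there can be $2^{\Omega(\bar\beta T)}$ equilibria, and under the exponential time hypothesis an outbreak cannot be predicted in time $2^{o(\bar\beta T)}$ times a polynomial (Theorem III.5). Third, the reach of the rumor can follow any continuous function of the policy, or any finite family of such functions, to any accuracy (Theorem IV.1).

All three rest on one mechanism. An informed agent risks exposure to the rumor more readily when she expects to be corrected later. Future corrections therefore raise the present level of the rumor, and this silences other informed agents. We turn this effect into a directed logical gate on an undirected network.

Section II recalls the model. Section III builds the gate and proves the lower bounds. Section IV constructs the example with prescribed policy response, and Section V concludes. The estimates are in the Appendix.

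## II. Model

**States.** The agents form $n$ groups with masses $m_x>0$ summing to one. The graphon equals $w_{xy}=w_{yx}\in[0,1]$ between groups $x$ and $y$. An agent is uninformed ($\mathbf S$), spreads the truth ($\mathbf K$), spreads the rumor ($\mathbf I$), or has lost interest ($\mathbf R$). Her control is a measurable communication rate $\alpha_e(t)\in[0,A]$ that depends on time and on her state $e$.

A *profile* assigns a control $\alpha^x$ to each group. Let $p^x(t)$ be the state distribution of group $x$, with $p^x(0)$ given. The *voice* $V^x=(V^x_{\mathbf K},V^x_{\mathbf I})$ and the aggregates are
$$V^x_e=p^x_e\alpha^x_e,\qquad Z^x_e=\sum_y w_{xy}m_yV^y_e,\qquad e\in\{\mathbf K,\mathbf I\}.$$

**Transitions.** The jumps $\mathbf S\to\mathbf K$, $\mathbf S\to\mathbf I$, $\mathbf K\to\mathbf I$ and $\mathbf I\to\mathbf K$ occur at the agent's communication rate times, respectively,
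$$q^x=(q_{\mathbf K},q_{\mathbf I},h,k)=\big(\beta^x_{\mathbf S}Z^x_{\mathbf K},\ \beta^x_{\mathbf S}Z^x_{\mathbf I},\ \beta^x_{\mathbf K}Z^x_{\mathbf I},\ \beta^x_{\mathbf I}Z^x_{\mathbf K}\big).\tag{1}$$
We call these four functions the *pressures*. The meeting intensities $\beta^x_e$ are nonnegative, and $\bar\beta$ is their maximum. The jumps $\mathbf K\to\mathbf R$ and $\mathbf I\to\mathbf R$ both have rate $\mu^x>0$. Group-dependent coefficients with equal forgetting rates are also used in the experiments of [5].

### A. Graphon Game Model

Under a constant policy $\lambda=(\lambda_{\mathbf K},\lambda_{\mathbf I})$, each agent minimizes the expected integral over $[0,T]$ of
$$f(e,\alpha)=\tfrac12(1-\alpha)^2+\tfrac12(\lambda_{\mathbf I}-\alpha)^2\mathbf 1_{\{e=\mathbf I\}}-\lambda_{\mathbf K}\mathbf 1_{\{e=\mathbf K\}}.$$

**Definition II.1.** A profile is an *$\epsilon$-Nash equilibrium* if the cost of every group is within $\epsilon T$ of its optimal cost against the aggregates of the profile. For $\epsilon=0$ it is a *Nash equilibrium*. The *reach* $\mathcal R$ of a profile is the fraction of the population that visits $\mathbf I$ during $[0,T]$.

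Best responses are essentially unique by (3) below. Hence using one control per group loses no exact equilibrium.

### B. Normal Form

A linear change of time preserves $\bar\beta T$, the reach and the $\epsilon$-Nash equilibria, so we take $T=1$. We specify a game by a nonzero symmetric matrix $W\ge0$ and vectors $b^x=(b^x_{\mathbf S},b^x_{\mathbf K},b^x_{\mathbf I})\ge0$. In (1), $\beta$ is replaced by $b$ and $Z^x_e$ by $z^x_e=\sum_yW_{xy}V^y_e$. For any masses, this is the graphon game with
$$w_{xy}=\frac{W_{xy}}{Lm_xm_y},\qquad \beta^x_e=Lm_xb^x_e,\qquad L=\max_{x,y}\frac{W_{xy}}{m_xm_y}.\tag{2}$$
If $W$ and $b$ are bounded and all masses are of order $1/n$, then $\bar\beta T=O(n)$.

## III. Main Theoretical Results

The following assumption is in force throughout.

**Assumption III.1.** The bound $A\ge1$ is fixed, and is rational in statements about computation. The policy lies in a fixed compact set $\Lambda\subset(1/2,\infty)\times[0,1]$.

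Put $a=(1+\lambda_{\mathbf I})/2\in[1/2,1]$ and $\kappa=\lambda_{\mathbf K}+(1-a)^2$. Choose rationals $0<\gamma\le1\le\Gamma$ with $\frac12+\gamma\le\kappa\le\Gamma$ on $\Lambda$, and a rational $0<d\le\frac\gamma2\mathrm e^{-A}$. Set
$$\rho=\frac1{6A\Gamma},\qquad\theta=\frac d{2A\Gamma},\qquad H=\frac{240}{\gamma\theta},\qquad Y=160\,\Gamma H.$$
The construction has an accuracy $\eta\in(0,1)$ and two small parameters $\tau,\xi>0$. We write
$$\xi'=2\rho\tau\xi,\qquad \zeta=\lceil8\log(4/\eta)\rceil,\qquad J_0=2400\,\zeta/\eta.$$
A *source* is a group with $b=0$. A *circuit* is a finite set of nodes, each a gate or a sensor, with a weight $J_{vu}\ge0$ from every node $u$ to every gate $v$. Cycles are allowed, and a gate may carry an audience. Each of these elements is made of groups as follows.

**Gates.** A gate $v$ consists of five groups.

| Group | Initial state | $\mu$ | $(b_{\mathbf S},b_{\mathbf K},b_{\mathbf I})$ |
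|---|---|---|---|
| burst $\mathsf B_v$ | $\mathbf I$ | $\tau^{-2}$ | $(0,0,0)$ |
| forecasters $\mathsf F_v$ | $\mathbf K$ | $1$ | $(0,H,1/\xi')$ |
| speakers $\mathsf P_v$ | $\mathbf K$ | $\tau^{-1}$ | $(0,\theta\tau^{-3}\xi^{-2},0)$ |
| memory $\mathsf M_v$ | $\mathbf S$ | $1$ | $(\rho,0,\xi^{-4})$ |
| fact checkers $\mathsf C_v$ | $\mathbf K$ | $1$ | $(0,0,0)$ |

The symmetric weights are
$$W_{\mathsf B_v\mathsf F_v}=1,\quad W_{\mathsf F_v\mathsf P_v}=\xi^2,\quad W_{\mathsf P_v\mathsf M_v}=1,\quad W_{\mathsf M_v\mathsf C_v}=\xi,\quad W_{\mathsf M_u\mathsf F_v}=\xi J_{vu}.$$

**Audiences.** The audience of $v$ is a group that starts in $\mathbf S$, with $b=(1/\xi',0,0)$ and $\mu=2\Gamma((A+1)J_0+\zeta)$. It is linked to $\mathsf M_v$ with weight $\xi J_0$. It is also linked, with weight $\xi'\zeta$, to its own source, which starts in $\mathbf I$ and has $\mu=1$.

**Sensors.** These are used only in Section IV. A sensor $v$ has a type $j\in\{1,2\}$ and a level $c>0$. It has the groups $\mathsf P_v,\mathsf M_v,\mathsf C_v$ as above, except for the value of $b_{\mathbf K}$ in $\mathsf P_v$. In place of $\mathsf B_v$ and $\mathsf F_v$, it has a source that starts in $\mathbf I$ with $\mu=\xi$.

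- If $j=1$, the source is linked to $\mathsf P_v$ with weight $1$, and $\mathsf P_v$ has $b_{\mathbf K}=1/(c\tau)$.
- If $j=2$, put $\omega=\sqrt\xi$ and add a relay group that starts in $\mathbf S$, with $b=(\omega,0,0)$ and $\mu=1/\omega$. The relay is linked to the source with weight $1$ and to $\mathsf P_v$ with weight $\omega$. Here $\mathsf P_v$ has $b_{\mathbf K}=1/(c\tau\omega^3)$.

All other entries of $W$ vanish. A circuit is *$J$-bounded* if the total weight into each node and the total weight out of each node are at most $J$, where an audience counts as outgoing weight $J_0$. Define the *signal* $s_v$, the *input* $y_v$ and two functions of the policy by
$$s_v=\frac1\tau\int_0^1\big(V^{\mathsf P_v}_{\mathbf K}+V^{\mathsf P_v}_{\mathbf I}\big)dt,\qquad y_v=\sum_uJ_{vu}s_u,\qquad\psi_j(\lambda)=a^j\big(\kappa-\tfrac12\big).$$

**Theorem III.2 (Simulation).** *Fix $\eta\in(0,1)$, $J\ge1$, $\nu\in(0,\gamma/4]$ and a finite set of sensor levels. Put $\delta=\eta/(20J)$. There are rationals $\tau,\xi>0$ such that, for every $J$-bounded circuit with these levels and every $\lambda\in\Lambda$, every $\xi^{34}$-Nash equilibrium has the following properties.*

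*(a) At a gate, $y_v\le\frac12$ implies $s_v\ge\frac15$, and $y_v\ge Y$ implies $s_v\le\frac\delta2$.*

*(b) A member of the audience of $v$ visits $\mathbf I$ with probability at most $\eta$ if $s_v\ge\frac1{10}$, and at least $1-\eta$ if $s_v\le\delta$.*

*(c) At a sensor, $\psi_j\le(1-2\nu)c$ implies $s_v\ge\frac\nu3$, and $\psi_j\ge(1+2\nu)c$ implies $s_v\le\delta$.*

The full proof is in the Appendix. The idea of (a) is as follows. The forecasters meet a burst of rumor lasting about $\tau^2$. If they expect few corrections, they stay silent through its peak. If they expect many, they keep talking, and more of them adopt the rumor. This silences the speakers for their lifetime, which is about $\tau$. The memory records how much the speakers said and repeats it to the next forecasters for a time of order one. The fact checkers ensure that the memory emits almost only the truth, which speakers ignore. This gives the gate its direction.

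**Logic.** Call a gate *true* if $s_v\ge1/10$ and *false* if $s_v\le\delta$. It may be neither. Put $J_1=10Y$ and $J_2=2YJ_1$. Since $J\delta\le1/2$, part (a) gives three devices.

1. A gate whose nonzero incoming weights are all at least $J_1$ is a NOR. It is true if all its inputs are false, and false if one input is true, whatever the others are. We thus obtain NOT, OR and AND. One true input decides an OR, and one false input decides an AND.
2. A *splitter* feeds $u$ into gates $u'$ and $u''$, with weights $J_1$ and $J_2$. Both negate $u$ when $u$ is true or false. In every case $u'$ is true or $u''$ is false, because $J_1s_u>1/2$ implies $J_2s_u>Y$. The use of two thresholds is the standard way to implement the PURIFY gate of [9].
3. A *free bit* is the gate $u''$ of a splitter in which $u$ is a gate whose only input is $u'$, with weight $J_1$.

**Lemma III.3.** *In the setting of Theorem III.2, every free bit is true or false in every $\xi^{34}$-Nash equilibrium. Every assignment of truth values to the free bits occurs in some exact Nash equilibrium.*

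*Proof.* If $u''$ is not false, then $u'$ is true. So $u$ is false and $u''$ is true.

Now fix an assignment. For a bit that should be true, multiply $J_{u'u}$ by a parameter $\vartheta\in[0,1]$ and require
$$\vartheta=1/\max\{1,2J_1s_u\}.$$
For a bit that should be false, do the same with $u$ and $u'$ exchanged. Lemma A.2 gives parameters and an equilibrium of the modified circuit that meet all these requirements. The modified circuit is still $J$-bounded.

In the first case $y_{u'}\le1/2$. Hence $u'$ is true, $u$ is false and $u''$ is true. Then $2J_1s_u\le1$, so $\vartheta=1$. In the second case $u$ is true, $u'$ and $u''$ are false, and again $\vartheta=1$. The equilibrium therefore belongs to the original game. ∎

Our first lower bound uses the problem Pure-Circuit. An instance is a set of variables, each the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each variable, subject to two rules.

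- A NOT or NOR gate outputs $1$ if all its inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$.

Finding a solution is PPAD-complete, even if NOR gates have two inputs and every variable is the input of exactly one gate [9, Corollary 2.3].

**Theorem III.4 (Computation).** *Fix $\lambda\in\Lambda$. There are constants $\epsilon,C>0$ such that finding an $\epsilon$-Nash equilibrium, with controls given as rational step functions, is PPAD-hard. This holds even for games with $n$ groups of equal mass, at most four neighbors per group, and $\bar\beta T\le Cn$.*

*Proof.* Implement NOT and NOR with weights $J_1$. Implement PURIFY by a splitter followed by two negations. The circuit is $2J_2$-bounded and has in-degrees and out-degrees at most two, so each group has at most four neighbors. Theorem III.2 with $\eta=1/2$ gives $\tau$, $\xi$ and $\epsilon=\xi^{34}$ independent of the instance. By (2), $\bar\beta T=O(n)$.

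Take an $\epsilon$-Nash equilibrium. Its forward equation is Lipschitz in the maximum norm, with a constant independent of $n$. Euler's method, on a grid containing the breakpoints of the controls, therefore computes in polynomial time numbers $\hat s_v$ with $|\hat s_v-s_v|\le\delta/4$. Assign $1$ if $\hat s_v\ge3/20$, assign $0$ if $\hat s_v\le3\delta/4$, and assign $\bot$ otherwise.

A gate assigned $1$ is true, and a gate assigned $0$ is false. Conversely, the two conclusions of Theorem III.2(a) force the values $1$ and $0$. So devices 1 and 2 show that the assignment is a solution. ∎

The hardness does not come from the length of the output. Divide $[0,1]$ into $M$ equal steps. Brouwer's theorem gives stepwise constant aggregates that equal the step averages of the aggregates produced by their best responses. On each step, these responses and their laws are Lipschitz, uniformly in $n$. Rounding the controls to stepwise constant multiples of $1/M$ gives an $O(1/M)$-Nash equilibrium by Grönwall's inequality. These games thus have $\epsilon$-Nash equilibria described by $O(n)$ bits.

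**Theorem III.5 (Multiplicity and prediction).** *Fix $\lambda\in\Lambda$ and a rational $\eta\in(0,1/2)$. There are constants $\epsilon,C>0$ with the following properties.*

*(i) For every $N\ge1$, some game with $15N$ groups and $\bar\beta T\le CN$ has at least $2^N$ Nash equilibria with distinct voices.*

*(ii) It is NP-hard to distinguish games in which some Nash equilibrium has $\mathcal R\ge1-\eta$ from games in which every $\epsilon$-Nash equilibrium has $\mathcal R\le\eta$.*

*(iii) Under the exponential time hypothesis, no algorithm makes this distinction in time $2^{o(\bar\beta T)}$ times a polynomial in the input size.*

*Proof.* For (i), take $N$ disjoint free bits and equal masses, and apply Lemma III.3.

For (ii), let $\Phi$ be a 3-CNF formula with $N$ variables and clauses in total. Use one free bit per variable, and copy values through binary trees of double negations. Compute $N$ copies of $\neg\Phi$ and give each an audience. The circuit has $O(N)$ gates and is $J$-bounded with $J$ independent of $\Phi$. Apply Theorem III.2 with accuracy $\eta/2$.

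Divide the mass $1-\eta/2$ equally among the audiences and the rest equally among the other groups. By (2), $\bar\beta T=O(N)$. If $\Phi$ is satisfiable, Lemma III.3 gives an equilibrium in which all copies of $\neg\Phi$ are false. There $\mathcal R\ge(1-\eta/2)^2\ge1-\eta$. Otherwise all copies are true in every $\xi^{34}$-Nash equilibrium, and $\mathcal R\le\eta$.

By the sparsification lemma [13], the exponential time hypothesis rules out deciding satisfiability of $\Phi$ in time $2^{o(N)}$. This gives (iii). ∎

## IV. Example: Arbitrary Policy Response

We now fix the network and vary the policy.

**Theorem IV.1.** *Let $\mathcal R_1,\dots,\mathcal R_N:\Lambda\to[0,1]$ be continuous, and let $\eta\in(0,1)$. There are $\epsilon>0$ and one game, with data independent of the policy, such that for every $\lambda\in\Lambda$:*

*(i) for each $i$, some Nash equilibrium has $|\mathcal R-\mathcal R_i(\lambda)|\le\eta$;*

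*(ii) every $\epsilon$-Nash equilibrium has $|\mathcal R-\mathcal R_i(\lambda)|\le\eta$ for some $i$.*

*Proof.* By repeating functions, assume that $N$ is a power of two. Let $\log_2N$ free bits encode an index $i$.

The map $\psi=(\psi_1,\psi_2):\Lambda\to(0,\infty)^2$ is continuous. It is injective, since $a=\psi_2/\psi_1$ and $\kappa=\frac12+\psi_1/a$. Fix an integer $M\ge3/\eta$. For $1\le l\le M$, the sets
$$\mathcal A_{il}=\psi\big(\{\mathcal R_i\le(l-1)/M\}\big),\qquad\mathcal B_{il}=\psi\big(\{\mathcal R_i\ge l/M\}\big)$$
are therefore compact and disjoint. Cover $\mathcal A_{il}$ by finitely many bounded open rectangles whose closures lie in $(0,\infty)^2\setminus\mathcal B_{il}$.

Each rectangle is defined by four inequalities of the form $\psi_j>c$ or $\psi_j<c$. By compactness, one $\nu\in(0,\gamma/4]$ has the following properties for all $i$ and $l$.

- Every point of $\mathcal A_{il}$ satisfies all four inequalities of some rectangle in the cover with margin $2\nu c$.
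- Every point of $\mathcal B_{il}$ violates, with margin $2\nu c$, some inequality of each rectangle in the cover.

For each inequality, feed a sensor of type $j$ and level $c$ into a gate with weight $3Y/\nu$. By Theorem III.2(a) and (c), this gate is true when $\psi_j\ge(1+2\nu)c$ and false when $\psi_j\le(1-2\nu)c$. Using NOT, AND and OR, build a gate $v_l$ for the statement

> for some $i$, the free bits encode $i$ and $\psi(\lambda)$ lies in a rectangle of the cover of $\mathcal A_{il}$.

Give each $v_l$ an audience of mass $(1-\eta/3)/M$, and divide the remaining mass among the other groups. The circuit is finite, so Theorem III.2 applies with accuracy $\eta/3$ and some $J$. Put $\epsilon=\xi^{34}$.

In an $\epsilon$-Nash equilibrium the free bits encode some $i$. Recall that one true input decides an OR and one false input decides an AND. Hence $v_l$ is true if $\mathcal R_i(\lambda)\le(l-1)/M$ and false if $\mathcal R_i(\lambda)\ge l/M$. At most one $l$ satisfies neither condition.

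By Theorem III.2(b), the fraction of audience members who visit $\mathbf I$ is within $1/M+\eta/3$ of $\mathcal R_i(\lambda)$. This fraction is within $\eta/3$ of $\mathcal R$, which proves (ii). By Lemma III.3, every index is encoded in some exact equilibrium, which proves (i). ∎

**Reward or penalty.** Policies 0, 1 and 2 of [5] are $\lambda=(1,0.25)$, $(1.5,0.25)$ and $(1,0.2)$. Policy 1 raises the reward, and Policy 2 tightens the penalty. Taking $N=1$ gives a game in which every equilibrium has reach below 1% under Policy 0 and above 99% under each of the other two. In another game the opposite holds. The comparisons in [5] concern particular data, and no ranking of policies by reach extends to the whole model.

**Stability.** By Grönwall's inequality, costs and reach depend continuously on the data, uniformly over profiles and policies in $\Lambda$. Thus (ii) holds, with $2\eta$ in place of $\eta$, for the exact equilibria of all sufficiently close games. These include games whose weights, intensities and initial probabilities are all positive.

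## V. Conclusions and Future Work

**Conclusions.** Under Assumption III.1 and with group-dependent data, the SKIR graphon game simulates circuits with feedback. No version of the iteration in [5] can find approximate equilibria of all these games in polynomial time, unless every problem in PPAD can be solved in polynomial time. The quantity $\bar\beta T$ from the existence condition of [5] appears in the exponent of our lower bounds. The model itself places no restriction on the approximate shape of a continuous policy response.

**Future Work.** Our groups have widely different rates, and the constant $\epsilon$ is very small. We have not treated populations with common rates and a common initial distribution, or rewards $\lambda_{\mathbf K}\le1/2$. We also leave open whether an algorithm can match the exponent in Theorem III.5(iii).

## Appendix: Auxiliary Lemmas and Detailed Proof of Theorem III.2

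### A. Best Responses

Fix bounded measurable pressures $q\ge0$. The value function $u$ is the absolutely continuous solution of the Hamilton–Jacobi–Bellman system with $u(1)=0$. Let $\phi_e(t)$ minimize the Hamiltonian over $[0,A]$. It is the projection onto $[0,A]$ of the control displayed in [5].

The Hamiltonian is $1$-strongly convex in the control. For any control $\alpha$ with law $p$, differentiating $\sum_ep_eu_e$ therefore gives
$$\text{cost}(\alpha)-\text{cost}(\phi)\ge\frac12\int_0^1\sum_ep_e(\alpha_e-\phi_e)^2dt.\tag{3}$$

Note that $f(\mathbf I,\alpha)=(\alpha-a)^2+(1-a)^2$. Under any control, the expected time spent in $\{\mathbf K,\mathbf I\}$ is at most $t_\mu=\min\{1,1/\mu\}$. Hence $-\lambda_{\mathbf K}t_\mu\le u_e\le(1-a)^2t_\mu$, and
$$|\phi_{\mathbf S}-1|\le\Gamma t_\mu(q_{\mathbf K}+q_{\mathbf I}).\tag{4}$$

The difference $D=u_{\mathbf I}-u_{\mathbf K}$ satisfies
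$$-\dot D=\kappa-\mu D-G_{\mathbf K}(hD)-G_{\mathbf I}(kD),\qquad D(1)=0,\tag{5}$$
where
$$G_{\mathbf K}(r)=\min_{\alpha\in[0,A]}\big\{\tfrac12(1-\alpha)^2+\alpha r\big\},\qquad G_{\mathbf I}(r)=\max_{\alpha\in[0,A]}\big\{\alpha r-(\alpha-a)^2\big\}.$$
Both functions are Lipschitz and vanish at $0$, so $D\ge0$. It follows that
$$\phi_{\mathbf K}=(1-hD)_+,\qquad\phi_{\mathbf I}=\min\{A,a+kD/2\}\ge\tfrac12.\tag{6}$$
For $r\ge0$ we have $G_{\mathbf K}(r)=\frac12-\frac12(1-r)_+^2\in[0,\frac12]$ and $r/2\le G_{\mathbf I}(r)\le Ar$. Comparison in (5) gives
$$\gamma\int_t^1\mathrm e^{-\int_t^s(\mu+Ak)}ds\le D(t)\le\Gamma\int_t^1\mathrm e^{-\int_t^s(\mu+k/2)}ds.\tag{7}$$

Below, $|\cdot|$ is the $\ell^1$ norm and $\|\cdot\|$ is the norm of $L^1[0,1]$.

**Lemma A.1.** *Let $q,q'$ be bounded pressures with $\|q-q'\|\le r\le1$, and let every component of $q$ be at most $\bar q$. Let $\alpha$ be $r$-optimal against $q'$, with law $p'$ and voice $V'$ under $q'$. Let $p,V$ be the optimal law and voice under $q$. Then*
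$$\sup_t|p'(t)-p(t)|+\|V'-V\|\le C(1+\bar q)\sqrt r,$$
*where $C$ depends only on $A$ and $\Lambda$.*

*Proof.* For two generators $Q,\tilde Q$ and a common initial law, Duhamel's formula bounds the distance between the laws by $\int_0^1|\tilde p(\tilde Q-Q)|dt$. So replacing $q'$ by $q$ changes the law of any fixed control by at most $2Ar$. It changes the voice and cost by at most $Cr$.

In particular, $\alpha$ is $Cr$-optimal against $q$. Let $\tilde p$ be its law under $q$. By (3) and the Cauchy–Schwarz inequality,
$$\Delta:=\int_0^1\sum_e\tilde p_e|\alpha_e-\phi_e|\,dt\le C\sqrt r.$$
Duhamel's formula now gives $|\tilde p-p|\le4\bar q\Delta$. The voice of $\alpha$ under $q$ is then within $(1+4A\bar q)\Delta$ of $V$. ∎

The next lemma is used in Lemma III.3. Its proof follows the Schauder scheme of [4], [5], with a monotonicity argument of the kind in [14] for the inner step.

**Lemma A.2.** *Let the symmetric matrix $W(\vartheta)\ge0$ depend continuously on $\vartheta\in[0,1]^N$. Let $\chi$ be an $L^1$-continuous map from voices to $[0,1]^N$. Then for some $\vartheta$, the game $W(\vartheta)$ has a Nash equilibrium with $\chi(V)=\vartheta$.*

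*Proof.* Fix $\vartheta$ and numbers $p^x_{\mathbf K},p^x_{\mathbf I}\in[0,1]$ and $D^x\in[0,\Gamma]$. By Brouwer's theorem, the system
$$V^x_{\mathbf K}=p^x_{\mathbf K}\big(1-b^x_{\mathbf K}D^x(WV_{\mathbf I})^x\big)_+,\qquad V^x_{\mathbf I}=p^x_{\mathbf I}\min\big\{A,\ a+\tfrac12b^x_{\mathbf I}D^x(WV_{\mathbf K})^x\big\}$$
has a solution in $[0,A]^{2n}$. The difference $\Delta$ of two solutions satisfies
$$\Delta^x_{\mathbf K}(W\Delta_{\mathbf I})^x\le0\le\Delta^x_{\mathbf I}(W\Delta_{\mathbf K})^x.$$
Equality on the left forces $\Delta^x_{\mathbf K}=0$, and equality on the right forces $\Delta^x_{\mathbf I}=0$. The two sides have the same sum over $x$, since $W$ is symmetric. Hence the solution is unique, and by compactness it depends continuously on the data.

Given $\vartheta$ and continuous paths $(p_{\mathbf K},p_{\mathbf I},D)$ in these ranges, solve the system at each time. Compute the best responses to the resulting pressures, and return their paths $(\hat p_{\mathbf K},\hat p_{\mathbf I},\hat D)$ together with $\chi(V)$. By (7), this is a map of a closed convex set into itself. It is continuous in the uniform norm, and the returned paths are uniformly Lipschitz. Schauder's theorem gives a fixed point. By (6), $V$ is then the voice of the best responses. ∎

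### B. Proof of Theorem III.2

Put $\sigma=\tau^2$, $\bar k=AJ+1$ and $t_1=1/(1+A\bar k)\le1/2$. Fix a rational $\tau$ so small that
$$AJ\tau\le1,\qquad\sigma\le\min\{t_1,1/H\},\qquad H\mathrm e^{-1/(2\sigma)}<1/d,$$
$$(1+2\nu)\big(1-\mathrm e^{-1/(2\tau)}\big)\ge1,\qquad(1+\theta AH)\tau+\mathrm e^{-t_1/\tau}\le\delta/4.$$
In particular, $\mathrm e^{-1/(2\tau)}\le1/2$.

We now let $\xi\to0$. Implied constants may depend on everything fixed so far, but not on the circuit, the policy or the equilibrium. Errors in identities between functions are measured in $L^1$ unless they are called uniform. For each group, we choose reference pressures close to the actual ones, study the best response to them, and apply Lemma A.1.

By that lemma, the voice of a source is within $O(\xi^{17})$ of $(\mathrm e^{-\mu t},0)$ or $(0,a\mathrm e^{-\mu t})$, according to its initial state. The zero component vanishes exactly. The speakers have $p_{\mathbf K}+p_{\mathbf I}=\mathrm e^{-t/\tau}$ under any control, so
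$$s_v\le A,\qquad s_v-A\mathrm e^{-t/\tau}\le\frac1\tau\int_0^t|V^{\mathsf P_v}|\le s_v.\tag{8}$$

**Step 1: the memory.** We show that there is a function $g_v\ge0$ with
$$V^{\mathsf M_v}=(2\rho\tau g_v,\,0)+O(\xi^3),\tag{9}$$
$$\tfrac1{20}\big(s_v-A\mathrm e^{-t/\tau}\big)\le g_v(t)\le s_v+O(\xi)\quad\text{for all }t.\tag{10}$$

Let $z$ be the aggregate of $\mathsf M_v$ with the voice of $\mathsf C_v$ replaced by $(\mathrm e^{-t},0)$. The resulting reference pressures are uniformly $O(\xi^{-4})$, and differ from the actual ones by $O(\xi^{14})$. By Lemma A.1, the actual voice is within $O(\xi^{-4}\xi^7)=O(\xi^3)$ of the reference optimal voice $V$. Let $p$ be the reference optimal law.

Since $h=0$, an agent jumps from $\mathbf I$ to $\mathbf K$ at most once. Thus $\int_0^1kV_{\mathbf I}\le1$. The fact checkers give $k\ge\xi^{-3}/\mathrm e$, so
$$\|p_{\mathbf I}\|\le2\|V_{\mathbf I}\|=O(\xi^3).$$
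Also $V_{\mathbf K}=p_{\mathbf K}$. Hence (9) holds with $g_v=(p_{\mathbf K}+p_{\mathbf I})/(2\rho\tau)$.

Next, $0\le|z|-|V^{\mathsf P_v}|\le\xi(AJ+1)$, so $|z|\le2A$ for small $\xi$. By (4), $\phi_{\mathbf S}\in[2/3,4/3]$. Therefore $p_{\mathbf S}\ge1-\frac43\cdot2A\rho\ge\frac12$. Finally,
$$g_v(t)=\frac1{2\tau}\int_0^t\mathrm e^{-(t-s)}\phi_{\mathbf S}\,p_{\mathbf S}\,|z|\,ds.$$
Together with (8) and $6\mathrm e<20$, this gives (10).

**Step 2: the forecasters.** By (9), the pressures on $\mathsf F_v$ are within $O(\xi)$ of
$$h=Ha\,\mathrm e^{-t/\sigma},\qquad k=\sum_uJ_{vu}g_u\le\bar k.$$
Let $V^*$ be the optimal voice for these pressures. The actual voice is $V^*+O(\xi^{1/2})$. Since $p_{\mathbf I}\le\int_0^1h\le H\sigma$, we always have
$$V^*_{\mathbf I}\le AH\sigma.\tag{11}$$

Suppose $y_v\le1/2$. Then $k\le1$ by (10), and (7) gives $D\ge d$ on $[0,1/2]$. On $[1/2,1]$ we have $h<1/d$. So $\phi_{\mathbf K}=0$ whenever $h\ge1/d$, and
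$$p_{\mathbf I}\le\int_0^1h\,\mathbf 1_{\{h<1/d\}}dt\le\frac\sigma d,\qquad V^*_{\mathbf I}\le\frac{A\sigma}d.\tag{12}$$

Suppose instead $y_v\ge Y$. Then $k\ge8\Gamma H-\frac{AJ}{20}\mathrm e^{-t/\tau}$, and (7) gives
$$D\le\frac{\mathrm e^{1/40}}{4H}\le\frac1{2H}.$$
Thus $\phi_{\mathbf K}\ge1/2$ throughout. Moreover $p_{\mathbf K}(s)\ge\mathrm e^{-s-H\sigma}\ge\mathrm e^{-s-1}$, and the exit rate from $\mathbf I$ is at most $1/t_1$. For $t\in[\sigma,t_1]$, it follows that
$$V^*_{\mathbf I}(t)\ge\frac12\int_0^\sigma\frac{h(s)}2\,\mathrm e^{-s-1}\mathrm e^{-(t-s)/t_1}ds\ge\frac1{4\mathrm e^2}\int_0^\sigma h\ge\frac{H\sigma}{120}.\tag{13}$$

**Step 3: the speakers.** The only nonzero pressure on $\mathsf P_v$ is
$$\frac\theta{\tau\sigma}\big(V^{\mathsf F_v}_{\mathbf I}+\xi^{-2}V^{\mathsf M_v}_{\mathbf I}\big)=h+O(\xi^{1/2}),\qquad h:=\frac\theta{\tau\sigma}V^*_{\mathbf I}.$$
By (11), $h\le\theta AH/\tau$. Hence $s_v=s^*+O(\xi^{1/4})$, where $s^*$ is the signal of the best response to $h$. For that response $\phi_{\mathbf I}=a$. By (7), $D\le\Gamma\tau$ everywhere and $D\ge\gamma\tau/2$ on $[0,1/2]$.

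If $y_v\le1/2$, then (12) gives $hD\le\theta A\Gamma/d=1/2$. Both $\phi_{\mathbf K}$ and $\phi_{\mathbf I}$ are then at least $1/2$, so $s^*\ge\frac12(1-\mathrm e^{-1/\tau})\ge\frac14$.

If $y_v\ge Y$, then (13) gives $hD\ge\theta H\gamma/240=1$ on $[\sigma,t_1]$. There $\phi_{\mathbf K}=0$. Consequently,
$$\int_0^{t_1}V_{\mathbf K}\le\sigma,\qquad\int_0^{t_1}V_{\mathbf I}\le\tau\int_0^\sigma h\le\theta AH\sigma,\qquad\int_{t_1}^1|V|\le\tau\mathrm e^{-t_1/\tau}.$$
So $s^*\le(1+\theta AH)\tau+\mathrm e^{-t_1/\tau}\le\delta/4$. This proves (a) for small $\xi$.

**Step 4: the audience.** By (9), its pressures are within $O(\xi^3)$ of
$$q_{\mathbf K}=J_0g_v,\qquad q_{\mathbf I}=\zeta a\,\mathrm e^{-t},\qquad h=k=0.$$
The probability of visiting $\mathbf I$ equals $p_{\mathbf I}(1)+\mu\int_0^1p_{\mathbf I}$, and $\mu$ does not depend on $\xi$. By Lemma A.1, this probability is within $o(1)$ of its reference value $\pi$. By (4) and the choice of $\mu$, the reference control has $\phi_{\mathbf S}\in[1/2,3/2]$. Recall that $J_0\le J$.

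If $s_v\le\delta$, we add the probabilities of staying in $\mathbf S$ and of moving to $\mathbf K$:
$$1-\pi\le\mathrm e^{-\zeta/8}+\tfrac32J_0\big(\delta+O(\xi)\big)\le\eta/2.$$
If $s_v\ge1/10$, then (10) gives $p_{\mathbf S}(t)\le2\mathrm e^{-J_0t/400}$. Hence
$$\pi\le\tfrac32\zeta\int_0^1p_{\mathbf S}\le\frac{1200\,\zeta}{J_0}=\frac\eta2.$$
This proves (b).

**Step 5: the sensors.** We first show that the pressure on $\mathsf P_v$ is within $O(\sqrt\xi)$ of the constant $h=a^j/(c\tau)$. For $j=1$ this follows from (9).

For $j=2$, replace the voice of the source by $(0,a\mathrm e^{-\xi t})$. The reference pressures on the relay are then $q_{\mathbf I}=a\omega+O(\omega^2)$ and $q_{\mathbf K}=O(\omega^2)$, uniformly. By (4), $\phi_{\mathbf S}$ and $p_{\mathbf S}$ are uniformly $1+O(\omega)$. Therefore
$$p_{\mathbf I}(t)=\big(a\omega^2+O(\omega^3)\big)\big(1-\mathrm e^{-t/\omega}\big)\quad\text{uniformly}.$$
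Here $\phi_{\mathbf I}=a$, and the error from Lemma A.1 is $O(\xi^8)$. So the actual voice of the relay has $V_{\mathbf I}=a^2\omega^2+O(\omega^3)$. The memory adds only $O(\xi^3\omega^{-3})$ to the pressure on $\mathsf P_v$, which proves the claim.

Thus $s_v=s^*+O(\xi^{1/4})$, where $s^*$ is the signal of the best response to $h$. By (5), the function $X=hD$ solves
$$-\tau\dot X=\frac{\psi_j}c\left(1+\frac{(1-X)_+^2}{2\kappa-1}\right)-X,\qquad X(1)=0.$$

If $\psi_j\ge(1+2\nu)c$, then $X\ge(1+2\nu)(1-\mathrm e^{-(1-t)/\tau})\ge1$ on $[0,1/2]$. No speaker talks or adopts the rumor before time $1/2$. So $s^*\le\mathrm e^{-1/(2\tau)}\le\delta/4$.

If $\psi_j\le(1-2\nu)c$, the right-hand side at $X=1-\nu$ is at most $(1-2\nu)(1+\nu/2)-(1-\nu)<0$. Hence $X\le1-\nu$ throughout. Both $\phi_{\mathbf K}$ and $\phi_{\mathbf I}$ are then at least $\nu$, and $s^*\ge\nu/2$.

This proves (c). All the estimates are uniform over circuits and policies, so one sufficiently small rational $\xi$ serves for (a), (b) and (c). ∎
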